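\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\mypara}[1]{\vspace{0.5em}\noindent\textbf{#1.}}

\begin{document}

\title{The Price of a Fixed Design in Conditional Two-Sample Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Cha and Kim showed that a test built for i.i.d.\ data can be made valid for fixed group labels by discarding a vanishing fraction of the sample. We determine the cost of fixing the covariates as well. The resulting tests remain valid under arbitrary covariate shift, drift, stratification and dependence. Suppose that a problem can be solved from $n$ i.i.d.\ observations, with validity for every covariate distribution and with power that survives a small contamination of that distribution. For Gaussian responses with bounded means and known variance, we prove that
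\[
n\exp\Bigl\{\Bigl(\frac{\log 3}{3}+o(1)\Bigr)\frac{\log n}{\log\log n}\Bigr\}
\]
observations suffice for a test that is valid at every fixed design, and that the constant $(\log 3)/3$ cannot be improved. The null and the alternative are arbitrary composite hypotheses. In particular, conditioning on the design never changes a polynomial minimax separation rate in this model. In contrast, the price is of order $n^2$ for binary responses, and it is $n^{2-o(1)}$ for Gaussian responses with unknown variance. The difference is explained by how much repeated responses reveal about a mixing distribution that a single response does not.
\end{abstract}

\section{Introduction}

\subsection{Problem Setup}

Conditional two-sample testing asks whether a response has the same conditional distribution in two populations whose covariates may be distributed very differently. Its guarantees usually assume that the covariates are i.i.d.\ within each population. That assumption is unrelated to the hypothesis of interest, and it often fails. In domain adaptation the covariates drift over time, and in a fairness audit they are selected by the auditor. One would like a test that is valid whatever the covariates turn out to be. This paper asks how many additional observations such a guarantee can cost.

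Let $W=(X,Z)$ consist of a covariate $X$ and a group label $Z\in\{1,2\}$. We call $W$ a \emph{design point} and write $\cW$ for its standard Borel sample space. A \emph{response model} is a family $\{P_\theta:\theta\in\Theta\}$, where $\Theta$ is a compact metric space and $\theta\mapsto P_\theta$ is continuous in total variation. Given all the design points, the responses are independent, and a response at $w$ has law $P_{f(w)}$ for an unknown measurable $f:\cW\to\Theta$. We study three response models in detail:
\begin{enumerate}[itemsep=0pt]
\item[(G)] $P_\theta=N(\theta,\sigma^2)$, where $\theta\in[-1,1]$ and $\sigma>0$ is known and fixed;
\item[(U)] $P_\theta=N(\theta_1,\theta_2)$, where $\theta=(\theta_1,\theta_2)\in[-1,1]\times[1/2,1]$;
\item[(B)] $P_\theta=\mathrm{Bernoulli}\{(2+\theta)/4\}$, where $\theta\in[-1,1]$.
\end{enumerate}

The null hypothesis is $f\in\cF$. In conditional two-sample testing, $\cF$ consists of functions that do not depend on $z$. The unrestricted problem is untestable \citep{shah,lee}, so $\cF$ also encodes whatever is assumed about the common conditional distribution, such as smoothness, sparsity or a network architecture. We place no condition on $\cF$ and none on the density ratio of the covariates. The alternative is an arbitrary set $\cA$ of pairs $(\mu,g)$, where $\mu$ is a distribution on $\cW$ and $g:\cW\to\Theta$.

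Write $\mE_{\mu,f}$ for expectation when the design points are i.i.d.\ from $\mu$. Write $\mE_{\mathbf w,f}$ when they are fixed at $\mathbf w=(w_1,\dots,w_N)$. A possibly randomized test $\phi$ has
\begin{align*}
&\text{\emph{random-design level} $\alpha$ if}\quad \sup_{f\in\cF}\,\sup_{\mu}\,\mE_{\mu,f}(\phi)\le\alpha,\\
&\text{\emph{fixed-design level} $\alpha$ if}\quad \sup_{f\in\cF}\,\sup_{\mathbf w\in\cW^N}\mE_{\mathbf w,f}(\phi)\le\alpha .
\end{align*}
The second property implies the first. It also gives validity under any joint law of the design points, provided that they do not react to the responses. For both kinds of test, power is evaluated under $\mE_{\mu,g}$.

The supremum over $\mu$ includes atomic distributions. Requiring the two covariate laws to be mutually absolutely continuous would not change it, since such $\mu$ are dense in total variation.

Fix $\eta\in(0,1/2]$ and $\delta\in(0,1/3]$ throughout, and let
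\[
\cA^\eta:=\{(\mu',g):\ \mu'\ge(1-\eta)\mu\ \text{ for some }(\mu,g)\in\cA\}.
\]
This set allows a fraction $\eta$ of the design distribution to be moved while $g$ stays the same. If $\cA$ consists of all designs at which $g$ is separated from the null by a given amount, passing to $\cA^\eta$ only changes that amount by a constant factor; see Corollary~\ref{cor:rates}.

\begin{definition}[Price of a fixed design]\label{def:price}
A problem $(\cF,\cA)$ is \emph{$n$-solvable} if some test based on $n$ observations has random-design level $1/3$ and power at least $2/3$ on $\cA^\eta$. For a given response model, the \emph{price} $N_s(n)$ is the smallest $N$ with the following property. Every $n$-solvable problem admits a test that uses $N$ design points with $s$ responses each, has fixed-design level $\delta$, and has power at least $1-\delta$ on $\cA$.
\end{definition}

Our main interest is in $N_1(n)$, which corresponds to ordinary data with one response per design point.

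\subsection{An Overview of Our Results}

Write $L_n:=\log n/\log\log n$. We obtain the following prices.
\begin{center}
\begin{tabular}{ll}
\toprule
Response model & Price\\
\midrule
(G) Gaussian, known variance & $N_1(n)=n\cdot 3^{\{1+o(1)\}L_n/3}$\\[2pt]
(U) Gaussian, unknown variance & $n^2/\log^2 n\lesssim N_1(n)\lesssim n^2$\\[2pt]
(B) Binary & $N_s(n)\asymp n^{1+1/s}$ for each fixed $s\ge1$\\
\bottomrule
\end{tabular}
\end{center}

The first line is our main result (Theorem~\ref{thm:gauss}). It says that in Gaussian regression with an unrestricted design, the i.i.d.\ assumption on the covariates is never worth a polynomial factor in sample size. It can, however, be worth more than any power of $\log n$. No smoothness, convexity or entropy condition is involved. The other two lines show that the conclusion depends on the noise. They also show that fixing the covariates can be far more expensive than fixing the labels.

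The upper bound is proved in two steps. We first resample the fixed design with specially chosen random weights and pass the resample to the given test (Theorem~\ref{thm:resample}). This step needs a fresh response whenever a design point is drawn again, and ordinary data do not provide one. The second step shows that these repeated responses can be dispensed with (Theorem~\ref{thm:compare}). It reduces a comparison between arbitrary composite hypotheses in $N$ dimensions to an inequality between mixtures of $P_\theta$ at a single design point.

The constant has a simple origin. Compared with one Gaussian response, $j$ responses at the same point multiply the information about the $l$th moment of a mixing distribution by $j^l$. Only moments up to order about $L_n$ matter. A point is drawn $j$ times with probability roughly $(n/N)^j$. Repeated responses therefore stop helping once $(n/N)^j j^{L_n}\le1$ for all $j$, and the integer that maximizes $(\log j)/j$ is $3$. The matching lower bound (Theorem~\ref{thm:hard}) uses a test built on triples of observations.

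\subsection{Literature Review}

Our starting point is \citet{lee}. Their Algorithm~1 converts any conditional independence test into a test for deterministic group sizes, while the covariates remain i.i.d.\ within each group. Their second framework, like the tests of \citet{hu} and \citet{bordino}, relies on a known or well-estimated density ratio. We treat the complementary case in which the assumptions concern only the conditional distribution.

Whether to condition on an ancillary design is a classical question \citep{cox,brown90}. For smooth regression functions and a regular design density, asymptotic equivalence connects random and equispaced designs \citep{brown02}. Those results do not cover arbitrary classes or unrestricted designs.

The closest general results that we know use the sample--resample argument: $n$ draws from a sample of size $N\gg n^2$ are unlikely to contain a repeat. \citet{barber} and \citet{muller} use this argument to prove limits on distribution-free inference. \citet{goldreich} obtain a corresponding quadratic relation between one-sided and two-sided testers of noiseless functions. In our notation the argument gives $N_1(n)\lesssim n^2$, and we do not claim that bound as new. We show that it is tight for binary responses, and that its exponent can be halved for Gaussian responses with known variance.

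Several of our tools are borrowed. The resampling weights adapt the moment-matching constructions used for support size by \citet{rrss} and \citet{wu19}, whose lower bounds were brought to distribution-free testing by \citet{blais}. Lemma~\ref{lem:tensor} is an approximate Hellinger version of the tensorization of the less-noisy order \citep{korner,pw}. Hermite expansions of Gaussian mixtures are standard \citep{cai,wu20}, and \citet{jia} compare divergences between compactly supported Gaussian mixtures at a common noise level. Our argument needs a comparison across noise levels.

\section{Hardness Result}\label{sec:hard}

We begin with the lower bounds. Here and below, constants may depend on $\eta$, $\delta$, $s$ and the response model, but not on the testing problem.

\begin{theorem}\label{thm:hard}
As $n\to\infty$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item in model \textnormal{(G)}, $N_1(n)\ge n\cdot3^{\{1-o(1)\}L_n/3}$;
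\item in model \textnormal{(U)}, $N_1(n)\gtrsim n^2/\log^2n$;
\item in model \textnormal{(B)}, $N_s(n)\gtrsim n^{1+1/s}$ for each fixed $s\ge1$.
\end{enumerate}
Each bound is witnessed by conditional two-sample problems on $[0,1)\times\{1,2\}$, depending on $n$, whose alternatives have the uniform design. In these problems, the random-design test keeps its power at every design with $\mu(Z=2)\ge1/4$.
\end{theorem}

In the construction, $[0,1)$ is divided into many cells, and a null function departs from a baseline on at most $N$ of them. Under the alternative, the second group departs from the baseline everywhere. At a typical design of size $N$, a mixture of null functions can imitate the alternative at every design point.

A random-design test has an additional resource. If the second group is visibly away from the baseline, a null explanation requires a substantial part of its covariate mass to lie in $N$ cells. The sample must then contain repeated cells. The test rejects if they are absent, and otherwise uses the repeated responses to expose the imitation.

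This construction also explains the slack $\eta$ in Definition~\ref{def:price}. Without slack, a test could rely on the absence of repeats alone, as in the related example of \citet[Theorem~6]{muller}. Such a test would lose its power as soon as a few heavy cells were added to the design.

\section{Approach via Weighted Resampling}\label{sec:resample}

\subsection{Algorithm and Finite-Sample Guarantees}

Suppose for now that independent responses $Y_{i1},Y_{i2},\dots$ are available at each design point $w_i$. Sampling the points with replacement, with a fresh response for each draw, produces i.i.d.\ data from an atomic design. A random-design test is therefore valid on the resample.

The difficulty is power. With continuous covariates, the two groups in this atomic design have disjoint supports. The alternative is then invisible, and the test comes with no power guarantee. We address this by choosing random weights for which the resample has a second description: it is nearly a sample from a design that dominates $(1-\eta)\mu$.

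For an integer $k\ge1$ and a number $\Lambda>0$, Lemma~\ref{lem:weights} gives explicit finitely supported measures $\nu_+$ and $\nu_-$ on $[\eta\Lambda/(4k^2),\Lambda]$. Their masses are $1+\eta/2$ and $\eta/2$, and
\begin{equation}\label{eq:match}
\int p\,d\nu_+=p(0)+\int p\,d\nu_-\qquad\text{for every polynomial $p$ of degree at most $k$.}
\end{equation}
Given $n$, $N$ and $k$, we set
\begin{equation}\label{eq:param}
\Lambda:=\frac{10nk^2}{\eta N},\qquad
\varepsilon:=6n\Lambda^{k+1}+\Lambda+\frac{2}{n\eta}.
\end{equation}

\begin{algorithm}[ht]
\caption{Converting a Random-Design Test by Weighted Resampling}\label{alg}
\begin{algorithmic}[1]
\Require Design points $w_1,\dots,w_N$ with repeated responses, a test $\psi$ for $n$ observations, and an integer $k\ge1$.
\State Draw i.i.d.\ weights $\lambda_1,\dots,\lambda_N$ with $\mP(\lambda_i=t)=2n\,\nu_+(\{t\})/(Nt)$ for $t$ in the support of $\nu_+$, and with the remaining probability at $0$.
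\State Draw independent counts $C_i\sim\Poi(\lambda_i)$.
\State List the pairs $(w_i,Y_{il})$, for $i\le N$ and $l\le C_i$, in uniformly random order.
\State If the list has fewer than $n$ entries, accept. Otherwise apply $\psi$ to its first $n$ entries.
\end{algorithmic}
\end{algorithm}

The probabilities assigned to the support of $\nu_+$ in the first step sum to at most $10nk^2/(N\eta\Lambda)=1$, so the algorithm is well defined.

\begin{theorem}\label{thm:resample}
Suppose that $\Lambda\le1/2$, and that $\psi$ has random-design level $\alpha$ and power at least $1-\beta$ on $\cA^\eta$. Then Algorithm~\ref{alg} has fixed-design level $\alpha$ and power at least $1-\beta-\varepsilon$ on $\cA$. Moreover, $\mP(\max_iC_i>s)\le2n\Lambda^s$ for every $s\ge1$.
\end{theorem}

\subsection{A Bounded Number of Responses}

If only $s$ responses are available at each point, we accept whenever the algorithm asks for more. This preserves the level and gives a bound that holds for any noise.

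\begin{corollary}\label{cor:s}
In every response model, $N_s(n)\lesssim n^{1+1/s}$ for each fixed $s\ge1$.
\end{corollary}

Together with Theorem~\ref{thm:hard}, this establishes the prices stated for models (B) and (U). For $s=1$ it is the familiar quadratic bound. To improve on it, we must avoid using the repeated responses.

\section{Approach via Comparison of Mixtures}\label{sec:compare}

\subsection{General Principle}

A second response cannot in general be simulated from the first. A weaker property is enough for testing. Any two sets of parameter vectors that can be distinguished from a sparse resample with repeats should also be distinguishable from one response at every point.

Let $\Aff(P,Q):=\int\sqrt{dP\,dQ}$ denote the Hellinger affinity. For probability measures $\pi$ and $\pi'$ on $\Theta$, define
\[
h_j^2(\pi,\pi'):=1-\Aff\Bigl(\int P_\theta^{\otimes j}\,\pi(d\theta),\ \int P_\theta^{\otimes j}\,\pi'(d\theta)\Bigr).
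\]
This is the squared Hellinger distance available from $j$ responses at one point. The response model enters our bound only through
\begin{equation}\label{eq:omega}
\omega(\Lambda):=\sup_{\pi,\pi'}\Bigl\{\sum_{j\ge1}\frac{\Lambda^j}{j!}\,h_j^2(\pi,\pi')-h_1^2(\pi,\pi')\Bigr\}\ \ge0 .
\end{equation}

\begin{theorem}\label{thm:compare}
Let $\xi\in(0,1)$. Suppose that a test $\psi$ for $n$ observations has random-design level $\xi$ and power at least $1-\xi$ on $\cA^\eta$. Suppose also that $N$ and $k$ give $\Lambda\le1/2$ and $\varepsilon\le\xi$ in \eqref{eq:param}. Then there is a test that uses $N$ design points with one response each, and whose fixed-design level and type~II error on $\cA$ are both at most
\[
6\xi^{1/4}+N\omega(\Lambda).
\]
The test depends on $(\cF,\cA)$ only through $\psi$.
\end{theorem}

We say that the response model has \emph{identifiable mixtures} if $\pi\mapsto\int P_\theta\,\pi(d\theta)$ is injective. Model (B) lacks this property, since a mixture of Bernoulli laws reveals only the mean of $\pi$. The next result shows that such a failure is necessary for a quadratic price.

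\begin{corollary}\label{cor:ident}
If the response model has identifiable mixtures, then $N_1(n)=o(n^2)$.
\end{corollary}

\subsection{Gaussian Responses}

In model (G), Lemma~\ref{lem:gauss} shows that $N\omega(\Lambda)\to0$ as soon as $\Lambda$ is slightly smaller than $3^{-L_N/3}$. Combining this with Theorems~\ref{thm:hard} and~\ref{thm:compare} gives our main result.

\begin{theorem}\label{thm:gauss}
In model \textnormal{(G)}, for all fixed $\sigma>0$, $\eta\in(0,1/2]$ and $\delta\in(0,1/3]$,
\[
\lim_{n\to\infty}\ \frac{\log\log n}{\log n}\,\log\frac{N_1(n)}{n}=\frac{\log3}{3}.
\]
\end{theorem}

We now state the consequence for minimax rates. Let $\mu_z:=\mu(\cdot\times\{z\})$, and measure the difference between the groups on the region where they overlap:
\[
\Delta^2(\mu,g):=\int\{g(x,1)-g(x,2)\}^2\,(\mu_1\wedge\mu_2)(dx).
\]
Fix any classes $\cF$ and $\mathcal G$ of $[-1,1]$-valued functions. Let $\rho_{\mathrm R}(n)$ be the infimum of those $\rho$ for which some test based on $n$ observations has random-design level $\delta$ and power at least $1-\delta$ on $\{(\mu,g):g\in\mathcal G,\ \Delta(\mu,g)\ge\rho\}$. Define $\rho_{\mathrm F}(n)$ in the same way with fixed-design level $\delta$.

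\begin{corollary}\label{cor:rates}
In model \textnormal{(G)}, we have $\rho_{\mathrm R}(n)\le\rho_{\mathrm F}(n)$ and $\rho_{\mathrm F}\{N_1(n)\}\le(1-\eta)^{-1/2}\rho_{\mathrm R}(n)$. In particular, if $\rho_{\mathrm R}(n)=n^{-a+o(1)}$ for some $a\ge0$, then $\rho_{\mathrm F}(n)=n^{-a+o(1)}$.
\end{corollary}

The corollary is also a tool for lower bounds. Against a fixed-design test, one may choose the least favorable null after seeing all the covariates. In model (G), any separation exponent obtained in this way also binds every random-design test.

\section{Conclusion}

We determined the worst-case cost of requiring validity at every design. It is subpolynomial, as a factor in sample size, for Gaussian responses with bounded means and known variance. It essentially squares the sample size for binary responses and for Gaussian responses with unknown variance. The upper bounds use no structure of $\cW$ or $\cF$. They therefore also cover conditional $K$-sample testing for any $K$, conditional independence testing with continuous $Z$, and goodness-of-fit testing for regression models.

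Three questions remain open. The test in Theorem~\ref{thm:compare} comes from a minimax problem of exponential size, and we do not know whether an efficient conversion exists. Our Gaussian bound uses boundedness of the means, and we have not determined the price without it. Finally, our conversion starts from validity at every design distribution, so it does not apply to tests that assume a well-behaved density ratio.

\begin{thebibliography}{99}\small
\bibitem[Barber(2020)]{barber} Barber, R.~F. (2020). Is distribution-free inference possible for binary regression? \emph{Electron. J. Stat.}, 14.
\bibitem[Barbour and Hall(1984)]{bh} Barbour, A.~D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.}, 95.
\bibitem[Blais et~al.(2021)]{blais} Blais, E., Ferreira Pinto Jr., R. and Harms, N. (2021). VC dimension and distribution-free sample-based testing. \emph{STOC}. arXiv:2012.03923.
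\bibitem[Bordino and Berrett(2025)]{bordino} Bordino, A. and Berrett, T.~B. (2025). Density ratio permutation tests with connections to distributional shifts and conditional two-sample testing. arXiv:2505.24529.
\bibitem[Brown(1990)]{brown90} Brown, L.~D. (1990). An ancillarity paradox which appears in multiple linear regression. \emph{Ann. Statist.}, 18.
\bibitem[Brown et~al.(2002)]{brown02} Brown, L.~D., Cai, T.~T., Low, M.~G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. \emph{Ann. Statist.}, 30.
\bibitem[Cai and Low(2011)]{cai} Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39.
\bibitem[Cox(1958)]{cox} Cox, D.~R. (1958). Some problems connected with statistical inference. \emph{Ann. Math. Statist.}, 29.
\bibitem[Goldreich and Ron(2016)]{goldreich} Goldreich, O. and Ron, D. (2016). On sample-based testers. \emph{ACM Trans. Comput. Theory}, 8.
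\bibitem[Hu and Lei(2024)]{hu} Hu, X. and Lei, J. (2024). A two-sample conditional distribution test using conformal prediction and weighted rank sum. \emph{J. Amer. Statist. Assoc.}, 119.
\bibitem[Jia et~al.(2023)]{jia} Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. \emph{COLT}.
\bibitem[K\"orner and Marton(1977)]{korner} K\"orner, J. and Marton, K. (1977). Comparison of two noisy channels. In \emph{Topics in Information Theory}. North-Holland.
\bibitem[Kraft(1955)]{kraft} Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. \emph{Univ. California Publ. Statist.}, 2.
\bibitem[Lee et~al.(2024)]{lee} Lee, S., Cha, S. and Kim, I. (2024). General frameworks for conditional two-sample testing. arXiv:2410.16636.
\bibitem[M\"uller et~al.(2025)]{muller} M\"uller, M.~M., Luo, Y. and Barber, R.~F. (2025). Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765.
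\bibitem[Polyanskiy and Wu(2017)]{pw} Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}. Springer.
\bibitem[Raskhodnikova et~al.(2009)]{rrss} Raskhodnikova, S., Ron, D., Shpilka, A. and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.}, 39.
\bibitem[Shah and Peters(2020)]{shah} Shah, R.~D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.}, 48.
\bibitem[Wu and Yang(2019)]{wu19} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47.
\bibitem[Wu and Yang(2020)]{wu20} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48.
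\end{thebibliography}

\appendix

\mypara{Overview} Appendix~\ref{app:proofs} proves the theorems and corollaries. Appendix~\ref{app:lemmas} states and proves the four lemmas that they use.

\mypara{Notation} The Chebyshev polynomial $T_m$ is defined by $T_m(\cos t)=\cos(mt)$. Let $\zeta$ be standard normal. The Hermite polynomials $H_l(y):=\mE(y+\mathrm i\zeta)^l$ satisfy $\mE\{H_l(\zeta)H_{l'}(\zeta)\}=l!\,\mathbf 1(l=l')$ and $e^{ty-t^2/2}=\sum_lt^lH_l(y)/l!$. With $h^2=1-\Aff$, we use the standard inequalities $h^2\le\TV\le\sqrt{2h^2}$. We also use that $h^2$ is subadditive over products and cannot increase under a Markov kernel.

A majority vote over $M$ disjoint samples reduces errors of $1/3$ to $e^{-M/18}$, by Hoeffding's inequality. Hence, for each $\xi>0$, an $n$-solvable problem has a test based on $M(\xi)\,n$ observations with random-design level $\xi$ and power at least $1-\xi$ on $\cA^\eta$. We call this step \emph{amplification}. After amplification, \eqref{eq:param} is used with $M(\xi)\,n$ in place of $n$.

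\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:hard}}

We verify the conditions of Lemma~\ref{lem:tuples} in each model.

For parts (a) and (c), take an integer $m\ge2$ and let $I$ be uniform on $\{0,\dots,m-1\}$. Let $\pi_0$ be the law of $\cos(2I\pi/m)$ and $\pi_1$ the law of $\cos\{(2I+1)\pi/m\}$. Denote their supports by $\Theta_0$ and $\Theta_1$, and put $\theta_*=1\in\Theta_0$. Then $T_m=1$ on $\Theta_0$ and $T_m=-1$ on $\Theta_1$. Every point of $\Theta_1$ is at most $\cos(\pi/m)\le1-2/m^2$.

Summing over roots of unity shows that $\int T_j\,d(\pi_0-\pi_1)$ equals $2$ if $j$ is an odd multiple of $m$, and equals $0$ otherwise. If $S_l$ is a sum of $l$ independent random signs, then $\theta^l=\mE\,T_{|S_l|}(\theta)$. The event $|S_l|\ge m$ requires $m$ of the signs to agree. The moment differences $d_l:=\int\theta^l\,d(\pi_0-\pi_1)$ therefore satisfy
\begin{equation}\label{eq:moments}
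d_l=0\quad(l<m),\qquad 0\le d_l\le2\,\mP(|S_l|\ge m)\le4\binom lm2^{-m}\quad(l\ge m).
\end{equation}

\mypara{Part (a)} Take $s=1$, $r=3$ and $a(Y)=Y$, so that condition (i) holds. Put $A_m:=(4\sigma^2)^m\,m!$.

We first construct the statistic in condition (ii). The mean $\bar Y$ of three responses has variance $v_3:=\sigma^2/3$. Let $b$ be the real polynomial $y\mapsto\mE\,T_m(y+\mathrm i\sqrt{v_3}\,\zeta)$ evaluated at $\bar Y$. Taylor expansion at $\theta$ gives
\[
b=\sum_{l=0}^m\frac{T_m^{(l)}(\theta)\,v_3^{l/2}}{l!}\,H_l\Bigl(\frac{\bar Y-\theta}{\sqrt{v_3}}\Bigr).
\]
Thus $b$ has mean $T_m(\theta)$ and variance $\sum_{l=1}^mv_3^l\,T_m^{(l)}(\theta)^2/l!$. The polynomial $T_m^{(m-i)}$ has degree $i$, leading coefficient $2^{m-1}m!/i!$, and all its roots in $[-1,1]$. Its absolute value on $[-1,1]$ is therefore at most $2^{m-1}m!\,2^i/i!$. Using $m!/(m-i)!\le m^i$, we obtain
\begin{equation}\label{eq:V}
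\mathrm{Var}_\theta(b)\le(4v_3)^m\,m!\sum_{i\ge0}\frac{(4m/v_3)^i}{(i!)^2}\le A_m\,3^{-m}e^{4\sqrt{m/v_3}}=:V .
\end{equation}

Next we check condition (iii). Let $p_0$ and $p_1$ be the densities of the two Gaussian mixtures with respect to $N(0,\sigma^2)$. Since $\pi_0$ has mean zero, Jensen's inequality gives $p_0\ge e^{-1/(2\sigma^2)}$. Also $(\sqrt{p_0}-\sqrt{p_1})^2\le(p_0-p_1)^2/p_0$. The Hermite expansion and \eqref{eq:moments} now give
\[
h_1^2(\pi_0,\pi_1)\le e^{1/(2\sigma^2)}\sum_{l\ge m}\frac{d_l^2}{\sigma^{2l}\,l!}
\le\frac{16\,e^{1/(2\sigma^2)}}{A_m}\sum_{i\ge0}\binom{m+i}{i}\frac{\sigma^{-2i}}{i!}.
\]
Apply $\binom{m+i}i\le(1+t)^{m+i}t^{-i}$ with $t=m^{-1/2}$. The last sum is then at most $\exp\{\sqrt m+(1+\sqrt m)/\sigma^2\}$. Hence, for some $C_0=C_0(\sigma)$, condition (iii) holds whenever $N\le A_me^{-C_0\sqrt m}$.

Fix $\gamma\in(0,1)$ and let $N=\lfloor n\,3^{(1-\gamma)L_n/3}\rfloor$. Choose the smallest $m\ge2$ with $N\le A_me^{-C_0\sqrt m}$. Since $A_m/A_{m-1}=4\sigma^2m$, minimality gives $A_m=Ne^{O(\sqrt m)}$. Stirling's formula then gives $m=\{1+o(1)\}L_n$. By \eqref{eq:V}, $V=N3^{-m}e^{O(\sqrt m)}$, which lies in $[1,N]$ for large $n$. Finally,
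\[
m^2N^{2/3}V^{1/3}=N\,3^{-m/3}e^{O(\sqrt m)}=n\,3^{-\{\gamma+o(1)\}L_n/3}=o(n),
\]
so condition (iv) holds. Lemma~\ref{lem:tuples} gives $N_1(n)>N$ for all large $n$. As $\gamma$ was arbitrary, part (a) follows.

\mypara{Part (b)} Take $s=1$, $r=m=2$ and $\tau^2=1/(16\log N)$. Let $\theta_*=(1,1)$ and $\Theta_0=\{(1,1),(0,1)\}$, and let $\pi_0$ be the point mass at $(0,1)$. Let $\Theta_1=[-1/2,1/2]\times\{1-\tau^2\}$. Under $\pi_1$, the mean is an $N(0,\tau^2)$ variable clipped to $[-1/2,1/2]$.

Without clipping, both mixtures would equal $N(0,1)$. Hence $h_1^2(\pi_0,\pi_1)\le2e^{-1/(8\tau^2)}=2N^{-2}$, which gives (iii) for large $N$. Conditions (i) and (ii) hold with
\[
a(Y)=Y,\qquad b(Y_1,Y_2)=1+\frac{(Y_1-Y_2)^2-2}{\tau^2},\qquad V=\frac{8}{\tau^4}.
\]
Condition (iv) holds for $N=\lfloor cn^2/\log^2n\rfloor$ with $c>0$ small.

\mypara{Part (c)} Take $r=m=s+1$ and $a(Y)=4Y-2$, which has mean $\theta$. The product $a(Y_1)\cdots a(Y_l)$ has mean $\theta^l$. A linear combination $b$ of these products, for $0\le l\le r$, thus has mean $T_m(\theta)$ and variance bounded in terms of $s$. The law of $s$ responses is a polynomial of degree at most $s$ in $\theta$, so \eqref{eq:moments} gives $h_s^2(\pi_0,\pi_1)=0$. Condition (iv) holds for $N=\lfloor cn^{1+1/s}\rfloor$ with $c>0$ small. \qed

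\subsection{Proof of Theorem~\ref{thm:resample}}

\mypara{(i) Validity} Fix $\mathbf w$ and $f\in\cF$, and condition on the weights. If they all vanish, the algorithm accepts. Otherwise, by Poisson splitting, the list is distributed as an i.i.d.\ sequence with design distribution $\sum_i\lambda_i\delta_{w_i}/\sum_i\lambda_i$ and response function $f$, stopped at an independent $\Poi(\sum_i\lambda_i)$ time. The rejection probability is therefore at most $\alpha$.

\mypara{(ii) The law of the list under the alternative} Fix $(\mu,g)\in\cA$. Call the entries that come from one index $i$ a \emph{block}, and let $F_j$ be the number of blocks of size $j\ge1$. Given $F=(F_j)_{j\ge1}$, the list is generated as follows:
\begin{quote}
$(\ast)$ For each block, independently draw $W\sim\mu$ and the required number of i.i.d.\ responses from $P_{g(W)}$. Then order all the entries uniformly at random.
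\end{quote}
The number of blocks is $\mathrm{Binomial}(N,p)$ with $p=\mP(C_1\ge1)\le\Lambda$, and their sizes are i.i.d. By \citet{bh}, $\TV\{\mathrm{Binomial}(N,p),\Poi(Np)\}\le p$. So, at a cost of $\Lambda$ in total variation, we may take the $F_j$ to be independent Poisson variables with means
\[
a_j=N\,\mP(C_1=j)=2n\int\frac{t^{j-1}e^{-t}}{j!}\,\nu_+(dt).
\]

\mypara{(iii) A second list} Let $(t_l)$ be a Poisson point process with intensity $2n\,\nu_-(dt)/t$, and attach independent marks $W_l'\sim\mu$. Put
\[
S:=\sum_lt_l,\qquad \mu':=\frac{2n\mu+\sum_lt_l\,\delta_{W_l'}}{2n+S}.
\]
Given the marked process, form a second list from a $\Poi(2n+S)$ number of i.i.d.\ observations with design distribution $\mu'$ and response function $g$.

Regard each draw from the component $2n\mu$ as a block of size one, and all draws from the $l$th atom as a single block. Given the block counts, this list is also generated by $(\ast)$. By Poisson thinning, its block counts are independent Poisson variables with means
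\[
a_j'=2n\,\mathbf 1(j=1)+2n\int\frac{t^{j-1}e^{-t}}{j!}\,\nu_-(dt).
\]
Let $D_l:=\int t^l\,d(\nu_+-\nu_--\delta_0)$. By \eqref{eq:match}, $D_l=0$ for $l\le k$. For $l>k$ we have $|D_l|\le\frac54\Lambda^l$. Expanding $e^{-t}$ gives
\[
\sum_{j\ge1}|a_j-a_j'|\le2n\sum_{j\ge1}\sum_{i\ge0}\frac{|D_{i+j-1}|}{i!\,j!}
\le2n\sum_{l>k}\frac{2^{l+1}|D_l|}{(l+1)!}\le\frac52(e^2-5)\,n\Lambda^{k+1}\le6n\Lambda^{k+1}.
\]
Since $\TV\{\Poi(a),\Poi(a')\}\le|a-a'|$, the two lists are within $\Lambda+6n\Lambda^{k+1}$ in total variation.

\mypara{(iv) Power} The variable $S$ has mean $n\eta$ and variance $2n\int t\,d\nu_-\le n\eta$. Hence $\mP(S>2n\eta)\le1/(n\eta)$. When $S\le2n\eta$, we have $\mu'\ge(1-\eta)\mu$, and so $(\mu',g)\in\cA^\eta$. By Chebyshev's inequality, the second list has fewer than $n$ entries with probability at most $2/n\le1/(n\eta)$. The last step of the algorithm, applied to the second list, therefore rejects with probability at least $1-\beta-2/(n\eta)$. Together with step (iii), this proves the power bound.

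Finally, a $\Poi(\lambda)$ variable exceeds $s$ with probability at most $\lambda^{s+1}/(s+1)!$. It follows that
\[
\mP\bigl(\max_iC_i>s\bigr)\le\frac{N\,\mE(\lambda_1^{s+1})}{(s+1)!}=\frac{2n}{(s+1)!}\int t^s\,d\nu_+\le2n\Lambda^s. \tag*{\qed}
\]

\subsection{Proof of Corollary~\ref{cor:s}}

Amplify to errors $\delta/2$, using $Mn$ observations. Take $k=s$ and $N=\lceil Cn^{1+1/s}\rceil$, and accept whenever some count exceeds $s$. Then $\Lambda\le10Ms^2n^{-1/s}/(\eta C)$, so $\varepsilon\to0$. For $C$ large we also have $2Mn\Lambda^s\le\delta/4$. Theorem~\ref{thm:resample} gives the claim for all large $n$. The price is nondecreasing in $n$, which covers the remaining values. \qed

\subsection{Proof of Theorem~\ref{thm:compare}}

Put $\tau:=\sqrt\xi$. We may assume $\tau<1/4$, since otherwise the bound exceeds one. For $\boldsymbol\theta\in\Theta^N$, let $\mathbf P_{\boldsymbol\theta}:=\bigotimes_iP_{\theta_i}$ be the law of one response at each point.

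Let $K_\theta$ be the law of $(C,Y_1,\dots,Y_C)$, where $C$ is distributed as a count in Algorithm~\ref{alg} and the $Y_l$ are i.i.d.\ from $P_\theta$, independently of $C$. The weights are i.i.d., so the counts and responses used by the algorithm have law $\mathbf K_{\boldsymbol\theta}:=\bigotimes_iK_{\theta_i}$. Let $G_{\mathbf w}(\boldsymbol\theta)$ be the resulting rejection probability at the design $\mathbf w$.

Write $f(\mathbf w)=(f(w_1),\dots,f(w_N))$. Theorem~\ref{thm:resample} and Markov's inequality give
\begin{align}
&G_{\mathbf w}\{f(\mathbf w)\}\le\tau&&\text{for all $\mathbf w$ and all $f\in\cF$},\label{eq:Gnull}\\
&\mP_{\mathbf W\sim\mu^{\otimes N}}\bigl[G_{\mathbf W}\{g(\mathbf W)\}<1-\tau\bigr]\le2\xi/\tau=2\tau&&\text{for all $(\mu,g)\in\cA$}.\label{eq:Galt}
\end{align}

\mypara{(i) Reduction to finite hypotheses} By compactness, there is a finite $\Gamma\subset\Theta$ such that every $P_\theta$ is within $\tau/N$ in total variation of some $P_{\theta'}$ with $\theta'\in\Gamma$. Since $\mE(C)\le1$, we have $\TV(K_\theta,K_{\theta'})\le\TV(P_\theta,P_{\theta'})$. Every $\boldsymbol\theta$ can therefore be rounded to a point of $\Gamma^N$ so that $\mathbf P_{\boldsymbol\theta}$ and $\mathbf K_{\boldsymbol\theta}$ both move by at most $\tau$. Define
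\[
A_{\mathbf w}:=\{\boldsymbol\theta\in\Gamma^N:G_{\mathbf w}(\boldsymbol\theta)\le2\tau\},\qquad
B_{\mathbf w}:=\{\boldsymbol\theta\in\Gamma^N:G_{\mathbf w}(\boldsymbol\theta)\ge1-2\tau\}.
\]

\mypara{(ii) Separating these sets without repeats} Let $\Pi$ and $\Pi'$ be any priors on $A_{\mathbf w}$ and $B_{\mathbf w}$. Write $\mathbf P_\Pi$ and $\mathbf K_\Pi$ for the corresponding mixtures. The algorithm distinguishes $\mathbf K_\Pi$ from $\mathbf K_{\Pi'}$ with both errors at most $2\tau$. By data processing, $\Aff(\mathbf K_\Pi,\mathbf K_{\Pi'})\le2\sqrt{2\tau}$. The weights are at most $\Lambda$, so $\mP(C=j)\le\Lambda^j/j!$. Lemma~\ref{lem:tensor} now gives
\[
1-\TV(\mathbf P_\Pi,\mathbf P_{\Pi'})\le\Aff(\mathbf P_\Pi,\mathbf P_{\Pi'})\le2\sqrt{2\tau}+N\omega(\Lambda)=:\kappa .
\]

We use the minimax theorem for tests \citep{kraft}. For two finite families of laws, the smallest attainable sum of the worst-case type~I and type~II errors equals one minus the total variation distance between their convex hulls. There is thus a test $\phi_{\mathbf w}$ of $A_{\mathbf w}$ against $B_{\mathbf w}$, based on one response at each point, whose errors are both at most $\kappa$. If either set is empty, we use the appropriate constant test.

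Only finitely many pairs $(A_{\mathbf w},B_{\mathbf w})$ can occur, and the pair is a measurable function of $\mathbf w$. Fixing one test for each pair gives a jointly measurable test $\phi$.

\mypara{(iii) Error bounds} By \eqref{eq:Gnull}, $f(\mathbf w)$ rounds into $A_{\mathbf w}$ for every $\mathbf w$ and every $f\in\cF$. Hence $\phi$ has fixed-design level at most $\kappa+\tau$. By \eqref{eq:Galt}, $g(\mathbf W)$ rounds into $B_{\mathbf W}$ with probability at least $1-2\tau$. Hence the type~II error is at most $\kappa+3\tau$. The claim follows from $2\sqrt{2\tau}+3\tau\le6\xi^{1/4}$. \qed

\subsection{Proof of Corollary~\ref{cor:ident}}

The set of probability measures on $\Theta$ is weakly compact. By Skorokhod's representation and the continuity of $\theta\mapsto P_\theta$, the functions $h_1^2$ and $h_2^2$ are weakly continuous. Identifiability implies that $h_2^2=0$ wherever $h_1^2=0$. So for each $t>0$ there is $u>0$ such that $h_1^2\le u$ implies $h_2^2\le t$.

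Let $\Lambda\le1/2$. If $h_1^2\le u$, the expression in braces in \eqref{eq:omega} is at most $t\Lambda^2+\Lambda^3$. Otherwise it is at most $e^\Lambda-1-u$, which is negative for small $\Lambda$. Thus $\omega(\Lambda)=o(\Lambda^2)$ as $\Lambda\to0$.

Amplify to errors $\xi=(\delta/12)^4$. For any fixed $c>0$, take $N=\lceil cn^2\rceil$ and $k=1$. Then $\Lambda\asymp1/n$, so $\varepsilon\to0$ and $N\omega(\Lambda)\to0$. Theorem~\ref{thm:compare} gives $N_1(n)\le\lceil cn^2\rceil$ for all large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

The lower bound is Theorem~\ref{thm:hard}(a). For the upper bound, fix $\gamma\in(0,1)$ and amplify to errors $\xi=(\delta/12)^4$, using $Mn$ observations. Take
\[
N=\bigl\lceil n\,3^{(1+3\gamma)L_n/3}\bigr\rceil,\qquad k=\lceil6\log\log N\rceil .
\]
Then $L_N=\{1+o(1)\}L_n$ and $\log k=o(L_n)$. For large $n$ it follows that
\[
\Lambda=\frac{10Mnk^2}{\eta N}\le3^{-(1+2\gamma)L_N/3},\qquad \Lambda^k\le3^{-2\log N}\le N^{-2}.
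\]
The second inequality gives $\varepsilon\to0$. The first, together with Lemma~\ref{lem:gauss}, gives $N\omega(\Lambda)\to0$. Neither limit depends on the testing problem. By Theorem~\ref{thm:compare}, both errors are eventually at most $\delta$, so $N_1(n)\le N$. Letting $\gamma\downarrow0$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

Fixed-design validity implies random-design validity, which gives the first inequality. If $\mu'\ge(1-\eta)\mu$, then $\mu_1'\wedge\mu_2'\ge(1-\eta)(\mu_1\wedge\mu_2)$, and hence $\Delta(\mu',g)\ge(1-\eta)^{1/2}\Delta(\mu,g)$. For every $\rho>\rho_{\mathrm R}(n)$, the problem with separation $(1-\eta)^{-1/2}\rho$ is therefore $n$-solvable. This gives the second inequality.

For any fixed $\gamma\in(0,1)$, Theorem~\ref{thm:gauss} gives $N_1(\lfloor n^{1-\gamma}\rfloor)\le n$ for large $n$. Since $\rho_{\mathrm F}$ is nonincreasing, $\rho_{\mathrm F}(n)\le n^{-a(1-\gamma)+o(1)}$. Let $\gamma\downarrow0$. \qed

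\section{Supporting Lemmas}\label{app:lemmas}

The first lemma contains the construction behind all three lower bounds.

\begin{lemma}\label{lem:tuples}
Fix integers $r\ge2$ and $s\ge1$, and a number $v>0$. There is $C=C(r,v)$ with the following property. Let $m\ge2$ and $1\le V\le N$. Let $\pi_0$ and $\pi_1$ be probability measures on sets $\Theta_0,\Theta_1\subset\Theta$, and let $\theta_*\in\Theta_0$. Assume that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item a statistic $a(Y)$ has mean in $[-1,1]$ and variance at most $v$ on $\Theta_0\cup\Theta_1$, and its mean is $1$ at $\theta_*$ and at most $1-2/m^2$ on $\Theta_1$;
\item a statistic $b(Y_1,\dots,Y_r)$ of $r$ i.i.d.\ responses has mean $1$ on $\Theta_0$, mean $-1$ on $\Theta_1$, and variance at most $V$ on both sets;
\item $N\,h_s^2(\pi_0,\pi_1)\le1/200$;
\item $n\ge C\,(m^4+m^2N^{1-1/r}V^{1/r})$.
\end{enumerate}
Then $N_s(n)>N$, as witnessed by a problem of the form described in Theorem~\ref{thm:hard}.
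\end{lemma}

\begin{proof}
Divide $[0,1)$ into $100N^2$ equal cells. Let $\cF$ consist of the $\Theta_0$-valued functions that depend only on the cell of $x$ and equal $\theta_*$ on all but at most $N$ cells. Let $\mathcal G$ consist of the functions $g$ such that $g(\cdot,1)=\theta_*$ and $g(\cdot,2)$ is $\Theta_1$-valued and constant on each cell. Put $\cA=\{\mu_0\}\times\mathcal G$, where $\mu_0$ is uniform on $[0,1)\times\{1,2\}$.

\mypara{(i) Fixed-design tests fail} With probability at least $0.99$, $N$ design points drawn from $\mu_0$ lie in distinct cells. Fix such a design. Draw $g\in\mathcal G$ with i.i.d.\ cell values from $\pi_1$. Draw $f\in\cF$ with i.i.d.\ values from $\pi_0$ on the cells occupied by the second group, and with the value $\theta_*$ elsewhere.

The responses of the first group have the same law in the two experiments. By assumption (iii), the joint laws of all the responses are within $\sqrt{2/200}=0.1$ in total variation. The prior on $g$ does not depend on the design. A test of fixed-design level $\delta$ therefore has average power at most $\delta+0.11<1-\delta$ on $\cA$.

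\mypara{(ii) A random-design test} Use the first $n_2:=\lfloor n/8\rfloor$ observations of the second group, and accept if there are fewer than $n_2$. Then proceed as follows.
\begin{enumerate}[itemsep=0pt]
\item Accept if the average of $a(Y)$ exceeds $1-1/m^2$.
\item Otherwise, within each cell, group the observations in order of arrival into as many disjoint $r$-tuples as possible. Reject if there are fewer than $100V$ tuples in total.
\item Otherwise, reject if and only if the average of $b$ over the tuples is negative.
\end{enumerate}
For the analysis, extend the data to an infinite i.i.d.\ sequence, so that the $n_2$ observations are i.i.d.\ with design distribution $\mu(\cdot\mid Z=2)$. If $\mu(Z=2)=0$, the test always accepts. Accepting for lack of observations can only reduce the type~I error. When $\mu(Z=2)\ge1/4$, as on $\cA^\eta$, it occurs with probability at most $16/n$.

Given the covariates, the tuples are independent. By assumption (ii) and Chebyshev's inequality, under either hypothesis, the probability that there are at least $100V$ tuples and their average has the wrong sign or vanishes is at most $1/100$. Under the alternative, step~1 accepts with probability at most $(v+1)m^4/n_2$. For large $C$, the power is therefore at least $2/3$.

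Under the null, let $q$ be the mass that $\mu(\cdot\mid Z=2)$ gives to the cells where $f\ne\theta_*$. If $q\le1/(4m^2)$, then $\mE\,a(Y)\ge1-1/(2m^2)$. Step~1 then accepts except with probability at most $4(v+1)m^4/n_2$.

Suppose instead that $q>1/(4m^2)$. It remains to show that step~2 is unlikely to reject. The number of tuples is nondecreasing in the sample. At a cost of $2/n_2$ in probability, we may therefore count only among the first $\Poi(n_2/2)$ observations. The counts $U_c$ in the at most $N$ cells with $f\neq\theta_*$ are then independent Poisson variables. Their means $u_c$ sum to $S\ge n_2/(8m^2)$.

For $U\sim\Poi(u)$, there are positive constants $c_r$ and $C_r$ such that
\[
\mE\lfloor U/r\rfloor\ge c_r\min(u^r,u),\qquad \mathrm{Var}\lfloor U/r\rfloor\le C_r\min(u^r,u).
\]
For the first bound, use $\mP(U=r)$ when $u\le2r$ and $u/r-1$ otherwise. For the second, use $\mE\{U^2\mathbf 1(U\ge r)\}$ when $u\le1$ and $|\lfloor U/r\rfloor-U/r|\le1$ otherwise. The cells with $u_c\ge S/(2N)$ have total mean at least $S/2$, so
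\[
\Omega:=\sum_c\min(u_c^r,u_c)\ge\frac S2\min\Bigl\{1,\Bigl(\frac S{2N}\Bigr)^{r-1}\Bigr\}.
\]
By assumption (iv) and $V\le N$, the ratio $\Omega/V$ exceeds any prescribed constant once $C$ is large. Chebyshev's inequality then gives $\sum_c\lfloor U_c/r\rfloor\ge c_r\Omega/2\ge100V$ with probability at least $0.99$. The level is thus at most $1/3$, and the problem is $n$-solvable.
\end{proof}

The next lemma supplies the resampling weights.

\begin{lemma}\label{lem:weights}
For $k\ge1$, $\Lambda>0$ and $\eta\in(0,1/2]$, there are finitely supported measures $\nu_+$ and $\nu_-$ on $[\eta\Lambda/(4k^2),\Lambda]$, with masses $1+\eta/2$ and $\eta/2$, that satisfy \eqref{eq:match}.
\end{lemma}

\begin{proof}
Put $b=\eta/2$, $u=k^{-1}\operatorname{arsinh}\sqrt b$ and $a=\Lambda\tanh^2u$. The inequalities $\tanh^2u\ge u^2/(1+u^2)$ and $u^2\ge b/\{(1+b)k^2\}$ give $a\ge b\Lambda/(2k^2)$.

The polynomial $Q(t)=T_k\{(\Lambda+a-2t)/(\Lambda-a)\}$ takes the values $(-1)^j$ at points $a=t_0<\dots<t_k=\Lambda$. Lagrange interpolation gives $p(0)=\sum_j\ell_j\,p(t_j)$ for every $p$ of degree at most $k$. Here $\ell_j=\prod_{i\ne j}t_i/(t_i-t_j)$, which has sign $(-1)^j$. Taking $p=1$ and $p=Q$ yields
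\[
\sum_j\ell_j=1,\qquad\sum_j|\ell_j|=Q(0)=T_k(\cosh2u)=\cosh(2ku)=1+2b.
\]
Set $\nu_+=\sum_{j\text{ even}}\ell_j\delta_{t_j}$ and $\nu_-=\sum_{j\text{ odd}}|\ell_j|\delta_{t_j}$.
\end{proof}

The following lemma passes from one design point to $N$ design points. The priors in it need not be products.

\begin{lemma}\label{lem:tensor}
Let $C$ be a count with $\mP(C=j)\le\Lambda^j/j!$ for all $j\ge1$. Define $\mathbf P$ and $\mathbf K$ as in the proof of Theorem~\ref{thm:compare}. For all finitely supported priors $\Pi$ and $\Pi'$ on $\Theta^N$,
\[
\Aff(\mathbf P_\Pi,\mathbf P_{\Pi'})\le\Aff(\mathbf K_\Pi,\mathbf K_{\Pi'})+N\omega(\Lambda).
\]
\end{lemma}

\begin{proof}
For a prior $\pi$ on $\Theta$, write $P_\pi$ and $K_\pi$ for the mixtures. The count is observed and its law does not depend on $\theta$. Hence, by \eqref{eq:omega},
\begin{equation}\label{eq:one}
\Aff(K_\pi,K_{\pi'})=1-\sum_{j\ge1}\mP(C=j)\,h_j^2(\pi,\pi')\ge\Aff(P_\pi,P_{\pi'})-\omega(\Lambda).
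\end{equation}
Replace $P$ by $K$ one coordinate at a time. When coordinate $i$ is replaced, let $y$ denote the output of all the other coordinates. Let $q(y)$ and $q'(y)$ be its densities under the two priors with respect to a common dominating measure. Let $\pi_y$ and $\pi_y'$ be the two posterior laws of $\theta_i$.

Given $\theta_i$, the output of coordinate $i$ is independent of $y$. If that coordinate uses the kernel $R\in\{P,K\}$, the affinity of the full outputs is therefore
\[
\int\sqrt{q(y)q'(y)}\ \Aff(R_{\pi_y},R_{\pi_y'})\,dy .
\]
By \eqref{eq:one} and $\int\sqrt{qq'}\le1$, the replacement lowers this quantity by at most $\omega(\Lambda)$. Summing over $i$ proves the claim.
\end{proof}

The last lemma compares Gaussian mixtures across noise levels.

\begin{lemma}\label{lem:gauss}
In model \textnormal{(G)}, fix $\gamma\in(0,1)$. If $\Lambda\le3^{-(1+2\gamma)L_N/3}$, then $N\omega(\Lambda)\to0$ as $N\to\infty$.
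\end{lemma}

\begin{proof}
Rescale so that the variance is one and $|\theta|\le B:=1/\sigma$. Put
\[
L=L_N,\qquad J=\lceil6\log\log N\rceil,\qquad R=\lceil(1+\gamma)L\rceil,\qquad T=3\sqrt{\log N}.
\]
All estimates below hold for large $N$, uniformly in $\pi$, $\pi'$ and $1\le j\le J$.

By sufficiency, $j$ responses are equivalent to one draw from $N(\sqrt j\,\theta,1)$. Let $p_j$ and $p_j'$ be the densities of the two mixtures of this law with respect to $N(0,1)$. Put $d_l=\int\theta^l\,d(\pi-\pi')$, so that $|d_l|\le2B^l$. The Hermite expansion gives
\[
\chi_j:=\mE\{p_j(\zeta)-p_j'(\zeta)\}^2=\sum_{l\ge1}\frac{j^l\,d_l^2}{l!}.
\]

\mypara{(i) Comparing $h_j^2$ with $\chi_j$} Let $B_j=\sqrt j\,B$. Both $p_j(y)$ and $p_j'(y)$ lie in $[e^{-B_j|y|-B_j^2/2},\,e^{B_j|y|}]$. Also
\[
h_j^2=\frac12\,\mE\,\frac{(p_j-p_j')^2}{(\sqrt{p_j}+\sqrt{p_j'})^2}.
\]
Splitting the expectations at $|\zeta|=T$ gives
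\[
h_j^2\le e^{B_jT+B_j^2/2}\chi_j+2e^{-(T-B_j)^2/2},\qquad
\chi_1\le8e^{BT}h_1^2+2e^{2B^2-(T-2B)^2/2}.
\]
On $\{|\zeta|>T\}$, the first bound uses $(\sqrt{p_j}-\sqrt{p_j'})^2\le p_j+p_j'$, and the second uses $(p_1-p_1')^2\le e^{2B|\zeta|}$. We have $B_J=o(T)$ and $B_JT=O(\sqrt{\log N\log\log N})=o(L)$. Therefore
\begin{equation}\label{eq:hchi}
h_j^2\le e^{o(L)}\chi_j+N^{-4},\qquad\chi_1\le e^{o(L)}h_1^2+N^{-4}.
\end{equation}

\mypara{(ii) Comparing $\chi_j$ with $\chi_1$} The terms of $\chi_j$ with $l\le R$ sum to at most $j^R\chi_1$. Since $R\ge2JB^2$, the other terms sum to at most
\[
4\sum_{l>R}\frac{(JB^2)^l}{l!}\le4\Bigl(\frac{eJB^2}{R}\Bigr)^R=N^{-(1+\gamma)+o(1)}.
\]
The last equality uses $\log R=\{1+o(1)\}\log\log N$ and $\log J=o(\log\log N)$. Combining this with \eqref{eq:hchi} and $e^{o(L)}=N^{o(1)}$ yields
\begin{equation}\label{eq:key}
h_j^2\le e^{o(L)}\,j^R\,(h_1^2+N^{-4})+N^{-1-\gamma/2}.
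\end{equation}

\mypara{(iii) Summing over $j$} Every positive integer satisfies $j\le3^{j/3}$. Hence $\Lambda^jj^R\le x^j$, where $x:=\Lambda\,3^{R/3}\le3^{(1-\gamma L)/3}$. By \eqref{eq:key},
\[
\sum_{j=1}^J\frac{\Lambda^j}{j!}\,h_j^2\le e^{o(L)}(e^x-1)(h_1^2+N^{-4})+N^{-1-\gamma/2}\le h_1^2+N^{-4}+N^{-1-\gamma/2},
\]
because $e^{o(L)}x\to0$. Since $h_j^2\le1$, the terms with $j>J$ contribute at most $\Lambda^J\le N^{-2}$. We conclude that $\omega(\Lambda)\le N^{-4}+N^{-1-\gamma/2}+N^{-2}$.
\end{proof}

\end{document}
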